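# Sharp limits to shrinkage in multiple regression with structural changes and variance feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shrinkage towards a linear restriction in a regression with $m\ge1$ unknown change-points and Gaussian innovations. The error variance of each regime lies in $[a,1]$ and may depend on the errors of earlier regimes. Thus we keep the mixingale condition of Chen and Nkurunziza (2015) but let the limiting covariance be random. Risks are asymptotic distributional risks. Under prediction loss, if the restriction involves at least two regimes, arbitrarily weak feedback prevents every rule in their class that shrinks towards the restricted estimator from dominating the unrestricted estimator (UE). We then allow any correction of the UE based on the estimated violation of the restriction and on the variances. For positive definite loss and $d$ separate restrictions per regime, we find the largest saving near the restriction, at constant unit variance, among estimators that are never worse than the UE. As $a\to0$, its exact order is $\{a/\log(1/a)\}^{1/(2^m-1)}$ for $d=1$ and $m\ge2$, the reciprocal of the $(m+1)$-fold logarithm of $1/a$ for $d=2$, and constant for $d\ge3$. With no lower bound on the variances and at most two regressors, no such estimator dominates the UE, whatever the number of change-points.

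## 1. Introduction

This paper asks how much of the Stein effect survives when the error variance of a change-point regression reacts to past errors. The regression coefficients are the target, and they are suspected to satisfy $k$ linear restrictions.

Perron and Qu [12] developed restricted least squares with unknown change-points. Chen and Nkurunziza [6] combined the restricted estimator (RE) with the unrestricted estimator (UE) through a function of the Wald statistic, and gave conditions for Stein-type members of this class to dominate the UE. They allow dependence as general as a mixingale array, but require the limiting covariance $\Omega$ of the scores to be nonrandom. This excludes a simple kind of structural change, in which the shocks of one regime influence the variance of the next. The variances can still be estimated consistently in that case, so one might expect studentization to absorb the difficulty. We show that it does not, and we determine how much can be recovered by other means.

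For a fixed covariance matrix, improvement is possible exactly in dimension three or more. See Stein [14], James and Stein [9] and, for unequal variances, Bock [4], Berger [2] and Tan [16]. Hansen [8] gives a local asymptotic theory, also with a nonrandom covariance. Pchelintsev [11] allows a random covariance whose smallest eigenvalue is bounded below, with a compact parameter set, and Nkurunziza [10] treats scale mixtures of normal laws. In such mixture models the error remains centred given the covariance, and this is the property that feedback destroys. Ghosh, Nickerson and Sen [7] obtain dominance under particular sequential sampling schemes, and Rosenman and Hunter [13] use shrinkage estimators in adaptive design. We know of no earlier determination of the best saving under an unknown feedback rule.

Our first result concerns the class in [6]. Under prediction loss, and for a restriction involving at least two regimes, a single feedback rule defeats every member that shrinks towards the RE (Theorem 4.1). This rule changes one variance by an arbitrarily small amount.

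Our second and main result concerns arbitrary corrections of the UE based on the estimated violation of the restriction and on the variances. For positive definite loss and $d$ separate restrictions per regime, Theorem 4.2 gives upper and lower bounds on the best saving that match up to constants, including the logarithmic factors. The order depends on $d$ and $m$ separately, rather than on $k$ alone. It follows that, without a lower bound on the variances, dominance requires at least three independent restrictions acting on one regime (Corollary 4.1).

Section 2 sets out the model and Section 3 derives its limit. Section 4 contains the risk results, Section 5 illustrates them and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Statistical model and feedback rules

### 2.1. The regression with change-points

Let $m\ge1$ be known, and put $n=m+1$ and $p=nq$. We observe
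$$
y_t=z_t'\delta_j+u_t,\qquad T^0_{j-1}<t\le T^0_j,\quad j=1,\dots,n,
$$
where $T_j^0=[T\lambda_j]$ and $0=\lambda_0<\dots<\lambda_n=1$. The regressors $z_t$ are nonrandom and periodic, and they span $\mathbb R^q$. Let $\Gamma_j$ be the limit of $T^{-1}\sum z_tz_t'$ over regime $j$, and let $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)$.

The suspected restriction is $R\delta=r$, where $R=[R_1,\dots,R_n]$ has rank $k$ and blocks of size $k\times q$. We use the local alternatives
$$
\delta=\delta^0+T^{-1/2}\Gamma^{-1/2}\theta,\qquad R\delta^0=r,\qquad \delta^0_j\ne\delta^0_{j+1}.
$$
The UE $\hat\delta$ and the RE $\tilde\delta$ minimize the sum of squares over coefficients and dates, without and with the restriction. As in [6, 12], each segment must contain a fixed fraction of the sample, taken smaller than $\min_j(\lambda_j-\lambda_{j-1})$.

### 2.2. Variance feedback

Let the $e_t$ be independent standard normal variables. With sums taken over regime $j$, put $\xi_j=(\sum z_tz_t')^{-1/2}\sum z_te_t$. These are independent $\mathcal N_q(0,I)$ vectors.

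A *feedback rule* $P$ consists of Borel functions $V_1,\dots,V_n$, each taking finitely many values in $(0,1]$, with $V_1$ constant. It defines
$$
v_j=V_j(\varepsilon_1,\dots,\varepsilon_{j-1}),\qquad \varepsilon_j=\sqrt{v_j}\,\xi_j,\qquad u_t=\sqrt{v_j}\,e_t\ \text{ in regime }j. \tag{2.1}
$$
The law of $(\varepsilon,v)$ does not depend on $T$. Let $\mathcal P(a)$ be the set of rules with values in $[a,1]$, so that $\mathcal P(0)$ contains all rules. Let $P_1$ be the rule with every $v_j=1$, and write $D_v=\operatorname{diag}(v_1I_q,\dots,v_nI_q)$.

The scores $z_tu_t$ are martingale differences with bounded fourth moments. They therefore meet the mixingale and uniform integrability requirements in Assumptions $(\mathcal A_5)$ and $(\mathcal A_6)$ of [6]. The limiting covariance, however, is now the random matrix $\Omega=D_v\Gamma$.

## 3. The joint asymptotic distribution under feedback

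Let $\hat v_j$ be the mean squared residual of the UE in its $j$th segment, truncated at 1.

**Lemma 3.1.** *Under every feedback rule, $\hat v=v+o_p(1)$ and*
$$
\sqrt T\,\Gamma^{1/2}(\hat\delta-\delta^0)=\theta+\varepsilon+o_p(1),
$$
$$
\tilde\delta=\hat\delta-\Gamma^{-1}R'(R\Gamma^{-1}R')^{-1}(R\hat\delta-r)+o_p(T^{-1/2}).
$$

The proof is in Appendix A. We treat $\Gamma$, which is consistently estimable, as known. By changing coordinates within each regime and recombining the rows of $R$, we may assume that
$$
\Gamma=I_p,\qquad RR'=I_k .
$$
This preserves the ranks of the $R_j$, and it keeps a block diagonal $R$ block diagonal. The loss is quadratic with a nonnegative definite weight matrix $W$. Prediction loss corresponds to $W=I$.

In the limit we observe $X=\theta+\varepsilon$ and $v$. By an *estimator* we mean $X-g(X,v)$, where $g$ is any Borel function that depends on $x$ only through $Rx$. When $k=p$, this is no constraint. The *saving* of $g$ is
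$$
\mathcal S_g(\theta,P)=\mathrm E\big[2\varepsilon'Wg(X,v)-g(X,v)'Wg(X,v)\big], \tag{3.1}
$$
with value $-\infty$ if $\mathrm E[g'Wg]=\infty$.

If $g$ is almost surely continuous at $(X,v)$, then (3.1) is the asymptotic distributional risk (ADR) of $\hat\delta$ minus that of $\hat\delta-T^{-1/2}g(\sqrt T(\hat\delta-\delta^0),\hat v)$. The latter estimator does not require knowledge of $\delta^0$, because $R\delta^0=r$. All the functions $g$ that we construct are continuous.

We call $g$ *safe* on $\mathcal P(a)$ if $\mathcal S_g(\theta,P)\ge0$ for all $\theta$ and all $P\in\mathcal P(a)$. It *dominates* the UE if the saving is also positive somewhere. By the Cauchy–Schwarz inequality,
$$
\mathcal S_g(\theta,P)\ge0\quad\Longrightarrow\quad \mathrm E[g'Wg]\le4\operatorname{trace}(W). \tag{3.2}
$$

## 4. Shrinkage estimators and bounds on their asymptotic risk

The class in [6] is $\hat\beta(h)=\tilde\delta+h(\psi)(\hat\delta-\tilde\delta)$, where $\psi$ is the Wald statistic. By Lemma 3.1, its limit has
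$$
g=\{1-h(\psi)\}R'RX,\qquad \psi=(RX)'(RD_vR')^{-1}RX. \tag{4.1}
$$

**Theorem 4.1.** *Suppose that, for some $i<j$, the $i$th column block of $RW$ and the block $R_j$ are both nonzero. For every $a\in(0,1)$ there is a rule $P\in\mathcal P(a)$ with the following property. If $h\le1$ is a Borel function on $(0,\infty)$ that is not almost everywhere equal to 1, then (4.1) has $\mathcal S_g(\theta,P)<0$ for some $\theta$.*

The proof is in Appendix B. The hypothesis holds for $W=I$ whenever the restriction involves at least two regimes. It then also holds for $W=R'W_0R$ with $W_0$ positive definite, and these are the weights of maximal rank considered in [6]. The condition $h\le1$ covers the pretest estimators and, for $k\ge3$, the James–Stein and positive-part estimators.

The cause of the failure is that (4.1) lets a later variance affect the correction of an earlier coefficient. That variance may be correlated with the earlier error. The next lemma avoids this, and recovers the identity of Stein [15] by raising all variances to 1 with independent noise. We write $\operatorname{div}_j$ and $\nabla_j$ for derivatives in the block $x_j$.

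**Lemma 4.1.** *Let $W=I$. Suppose that each $b_j(x,v)\in\mathbb R^q$ is bounded and Lipschitz in $x$ for fixed $v$, and depends on $v$ only through $v_1,\dots,v_j$. Let $\xi^*\sim\mathcal N_p(0,I)$ be independent of $(\varepsilon,v)$, and put*
$$
g(x,v)=\mathrm E\,b\big(x+(I-D_v)^{1/2}\xi^*,v\big),\qquad \tilde X=X+(I-D_v)^{1/2}\xi^*.
$$
*Under every feedback rule, $\tilde X\sim\mathcal N_p(\theta,I)$ and*
$$
\mathcal S_g(\theta,P)\ge \mathrm E\sum_{j=1}^n\big\{2v_j\operatorname{div}_jb_j-|b_j|^2\big\}(\tilde X,v). \tag{4.2}
$$

*Proof.* Let $\tilde\varepsilon=\tilde X-\theta$, and let $\mathcal H_j$ be generated by $\xi_i,\xi_i^*$ for $i\le j$. Given $\mathcal H_{j-1}$, the pair $(\varepsilon_j,\tilde\varepsilon_j)$ is Gaussian, with $\tilde\varepsilon_j\sim\mathcal N_q(0,I)$ and $\mathrm E[\varepsilon_j\mid\mathcal H_{j-1},\tilde\varepsilon_j]=v_j\tilde\varepsilon_j$. Hence $\tilde\varepsilon\sim\mathcal N_p(0,I)$, and $(\tilde\varepsilon_i)_{i>j}$ is independent of $\mathcal H_j$.

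The variable $b_j(\tilde X,v)$ is measurable with respect to $\mathcal H_{j-1}$ and $(\tilde\varepsilon_i)_{i\ge j}$. Conditioning, and then integrating by parts in $\tilde\varepsilon_j$, gives
$$
\mathrm E[\varepsilon_j'b_j]=\mathrm E[v_j\tilde\varepsilon_j'b_j]=\mathrm E[v_j\operatorname{div}_jb_j].
$$
Finally, $\mathrm E[\varepsilon'g]=\mathrm E[\varepsilon'b]$, and $\mathrm E|g|^2\le\mathrm E|b|^2$ by Jensen's inequality. ∎

We measure a safe estimator where shrinkage should work best, namely near the restriction and with homoscedastic errors. Define
$$
\mathcal V(a)=\sup_{g\text{ safe on }\mathcal P(a)}\ \inf_{|R\theta|\le1}\mathcal S_g(\theta,P_1).
$$
Let $\log_{[j]}$ denote the $j$-fold iterated logarithm.

**Theorem 4.2.** *Let $W$ be positive definite. Let $R$ be block diagonal with $d$ rows for each regime, and suppose that $k=(m+1)d\ge3$. As $a\downarrow0$,*
$$
\mathcal V(a)\asymp
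\begin{cases}
\Big(\dfrac{a}{\log(1/a)}\Big)^{1/(2^m-1)}, & d=1,\\[3mm]
\dfrac1{\log_{[m+1]}(1/a)}, & d=2,\\[3mm]
1, & d\ge3,
\end{cases}
$$
*with constants depending only on $m$, $d$ and $W$. Each order is attained by estimators whose saving is positive for every $\theta$ and every $P\in\mathcal P(a)$.*

Appendix C proves the upper bounds by the method of Blyth [3], in the form with Dirichlet integrals associated with Brown [5]. The new ingredient is a feedback rule that is invariant under reflecting the parameter about the observation. It lowers all later variances to $a$ as soon as one regime is far from the restriction. The later regimes then have too little noise to pay for errors made by shrinking the earlier ones.

Appendix D gives the matching estimators. They create a very small saving $\alpha$ by pooling regimes. Each later regime then converts $\alpha$ into a saving of order $\sqrt\alpha$ if $d=1$, or $1/\log(1/\alpha)$ if $d=2$, on a smaller set. As in Berger [2], each correction is divided by the corresponding variance.

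For general restrictions, we obtain the following criterion.

**Corollary 4.1.** *Let $W$ be positive definite and let $R$ be arbitrary.*

1. *For $0<a\le1$, the UE can be dominated on $\mathcal P(a)$ if and only if $k\ge3$.*
2. *The UE can be dominated on $\mathcal P(0)$ if and only if $\operatorname{rank}(R_j)\ge3$ for some $j$.*

**Remark 4.1.** The decay in Theorem 4.2 is caused by feedback and not by unequal variances. If safety were required only for nonrandom $v$, one could use a Stein-type estimator for each $v$ separately. The saving at $P_1$ would then not depend on $a$.

## 5. Illustrative examples

For a mean-shift model with a suspected value for each mean, $q=d=1$. With two, three and four change-points, the best saving is of the order of $a/\log(1/a)$ raised to the powers $1/3$, $1/7$ and $1/15$.

The first simulation design of [6] has $q=2$, $m=3$ and six restrictions. Every $R_j$ has rank at most two. By Corollary 4.1, these six restrictions permit no uniform improvement on $\mathcal P(0)$.

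The restriction in the gross domestic product application of [6] has $d=2$ and $m=1$. In our model, this pattern gives the order $1/\log\log(1/a)$. The best saving therefore vanishes as $a\to0$, although extremely slowly.

## 6. Conclusion

The assumption of a nonrandom $\Omega$ cannot be removed from the dominance theory of [6], even for martingale difference errors with nearly equal variances. Under feedback and positive definite loss, dominance can be restored for $k\ge3$ if the variances lie between known positive bounds. Theorem 4.2 gives the exact order of the available saving when each regime carries the same number of separate restrictions. For restrictions that link regimes, Corollary 4.1 settles when improvement is possible, but we have not determined the order of the best saving.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. In Appendices C and D they do not depend on $a$.

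### A. The asymptotic distribution of the UE and RE

*Proof of Lemma 3.1.* Let $f^0$ be the true mean vector, and let $f$ be the fitted vector of either estimator. The coefficients $\delta^0$ with the true dates are feasible in both problems, and they give a sum of squares $|u|^2+O_p(1)$. Therefore
$$
|f-f^0|^2\le2u'(f-f^0)+O_p(1).
$$
The true and fitted dates cut the sample into at most $2m+1$ intervals. On each of them, $f-f^0$ lies in the span of the regressors, and $u$ equals $e$ times a number in $(0,1]$. For a fixed interval, the squared projection of $e$ on this span is chi-squared with at most $q$ degrees of freedom. Its maximum over all intervals is $O_p(\log T)$. Hence $|f-f^0|^2=O_p(\log T)$.

Let $\ell$ lie between the period of $z_t$ and the length of the shortest regime. If no fitted date is within $\ell$ of $T_j^0$, then one coefficient vector is fitted on both sides of a nonvanishing jump, so $|f-f^0|^2\ge c\ell$. Thus the $m$ fitted dates are within $O_p(\log T)$ of the $m$ true ones.

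Since $\max_t|y_t|=O_p(\sqrt{\log T})$, replacing the fitted dates by the true ones changes each segment sum of $z_tz_t'$, $z_ty_t$ and $y_t^2$ by $O_p(\log^2T)$. This changes the estimators by $o_p(T^{-1/2})$. At the true dates, the three statements follow from the least squares formulas and (2.1). ∎

### B. The risk of rules based on the Wald statistic

*Proof of Theorem 4.1.* Choose a unit vector $\zeta\in\mathbb R^q$ with $(RW)_i\zeta\ne0$. Let $E_+=\{\zeta'\varepsilon_i>0\}$, and let $E_-$ be its complement. The rule $P$ sets $v_j=a$ on $E_+$. In every other case, the variances equal 1.

Then $RD_vR'$ equals $I$ on $E_-$ and $\Sigma=I-(1-a)R_jR_j'$ on $E_+$. Also,
$$
\mathrm E[RW\varepsilon\,1_{E_\pm}]=\pm\gamma,\qquad \gamma=(RW)_i\zeta/\sqrt{2\pi}\ne0 .
$$
Since $RW\ne0$, we have $y'RWR'y>0$ for almost every $y$.

Put $w=1-h\ge0$, $\mu=R\theta$ and $Y=\mu+R\varepsilon$. We assume that the saving is nonnegative for all $\mu$, and show that $w=0$ almost everywhere.

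By (3.2), $\mathrm E[w(|Y|^2)(Y'RWR'Y)^{1/2}1_{E_-}]$ is bounded in $\mu$. Integrate it against $(1+|\mu|)^{-k-1/2}$, use $1+|y-R\varepsilon|\le(1+|y|)(1+|\varepsilon|)$, and pass to polar coordinates. This gives
$$
\int_0^\infty w(s^2)s^k(1+s)^{-k-1/2}\,ds<\infty. \tag{B.1}
$$
For any integrable $\pi\ge0$, (3.2) and Fubini's theorem give
$$
\int\pi(\mu)\,\mathrm E[\varepsilon'Wg]\,d\mu=\int\big\{w(y'\Sigma^{-1}y)K_+(y)+w(|y|^2)K_-(y)\big\}\,dy, \tag{B.2}
$$
where $K_\pm(y)=\mathrm E[\pi(y-R\varepsilon)\,y'RW\varepsilon\,1_{E_\pm}]$. The left side is nonnegative by assumption.

For $N\ge1$, put $p_N(s)=(1+s/N)^{-k-3/2}$ and take $\pi(\mu)=(\gamma'\mu)^+p_N(|\mu|)$. Uniformly in $N$,
$$
|\nabla\pi(\mu)|\le Cp_N(|\mu|),\qquad p_N(|y-z|)\le p_N(|y|)(1+|z|)^{k+3/2}.
$$
It follows that
$$
K_\pm(y)\le\pm\pi(y)\gamma'y+C|y|p_N(|y|).
$$

For a unit vector $\nu$, let $\rho(\nu)=(\nu'\Sigma^{-1}\nu)^{-1/2}$. It lies in $[\sqrt a,1]$ and is less than 1 for almost every $\nu$. Substitute $y=\rho(\nu)s\nu$ in the first term of (B.2), and $y=s\nu$ in the second. Since $\rho^{k+2}p_N(\rho s)\le\rho^{1/2}p_N(s)$, we obtain
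$$
0\le\int_0^\infty w(s^2)s^k(C-c_0s)p_N(s)\,ds,\qquad
c_0=\int\{(\gamma'\nu)^+\}^2\{1-\rho(\nu)^{1/2}\}\,d\nu>0 .
$$
All these integrals converge by (B.1). With $s_0=2C/c_0$, it follows that
$$
\int_{s_0}^\infty w(s^2)s^kp_N(s)\,ds\le\int_0^{s_0}w(s^2)s^k\,ds<\infty .
$$
Letting $N\to\infty$ shows that $\int_0^\infty w(s^2)s^k\,ds<\infty$.

Fubini's theorem now justifies (B.2) for $\pi\equiv1$. In that case $K_\pm(y)=\pm\gamma'y$ is odd, so (B.2) vanishes. But $2\mathrm E[\varepsilon'Wg]\ge\mathrm E[g'Wg]\ge0$ for every $\mu$. Hence $\mathrm E[g'Wg]=0$ for almost every $\mu$, and $w=0$ almost everywhere. ∎

### C. Upper bounds on the saving

We begin with two reductions.

Let $w_-$ and $w_+$ be the extreme eigenvalues of a positive definite $W$. The saving of $Wg/w_+$ under the weight $I$ is at least $1/w_+$ times that of $g$ under $W$. The saving of $w_-W^{-1}g$ under $W$ is at least $w_-$ times that of $g$ under $I$. Both inequalities hold pointwise inside (3.1). We may therefore take $W=I$ in Theorem 4.2 and Corollary 4.1.

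Next, let $R$ be block diagonal, and consider only rules that depend on $\varepsilon$ through $R\varepsilon$. Under such a rule, $\varepsilon-R'R\varepsilon$ has conditional mean zero given $(R\varepsilon,v)$. The saving of $g$ is then at most that of $Rg$ in the model with $q=d$ and $R=I$. It suffices to prove the upper bounds in that model.

**Lemma C.1.** *Let $q=d\le2$, $R=W=I$ and $0<a<1$. Let $f_1,\dots,f_n$ be compactly supported Lipschitz functions on $\mathbb R^d$ with $1_{\{|t|\le1\}}\le f_j(t)\le1$, and put $F(\theta)=\prod_jf_j(\theta_j)$. Let $H\ge2F$ be Lipschitz with compact support. Define*
$$
M_j=\int f_j^2,\qquad N_j=\int|\nabla f_j|^2,\qquad M=\prod_{j\ge2}M_j,
$$
$$
\mathcal E_a(H)=\int\Big(|\nabla_1H|^2+a^2\sum_{j\ge2}|\nabla_jH|^2\Big).
$$
*Then, with $C$ depending only on $n$,*
$$
\mathcal V(a)\le C\Big\{\mathcal E_a(H)+M\min\big(N_1,\|\nabla f_1\|_\infty^2\big)+\sum_{j\ge2}N_j\Big(\prod_{i>j}M_i+a^2M\Big)\Big\}. \tag{C.1}
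$$

*Proof.* For $1\le\tau\le n$, let $v^\tau=(1,\dots,1,a,\dots,a)$, with $\tau$ ones. Let $\varphi_\tau$ be the density of $\mathcal N_p(0,D_{v^\tau})$. Put $\chi_n=0$ and, for $j<n$,
$$
\chi_j=1\{|\theta_j|\le1\ \text{ or }\ |2x_j-\theta_j|\le1\}.
$$

For each $\theta$, let $P^\theta$ be the rule that sets $v_j=1$ if $\chi_i=1$ for all $i<j$, and $v_j=a$ otherwise. Here $\chi_i$ is evaluated at $x_i=\theta_i+\varepsilon_i$. This rule belongs to $\mathcal P(a)$, and it equals $P_1$ when $|\theta|\le1$. Let $P^*$ be the constant rule $v=v^1$.

For a safe $g$,
$$
\int_{|\theta|\le1}\mathcal S_g(\theta,P_1)\,d\theta\le\mathcal J:=\int\big\{F^2\mathcal S_g(\theta,P^\theta)+(H^2-F^2)\mathcal S_g(\theta,P^*)\big\}\,d\theta .
$$
It is therefore enough to bound $\mathcal J$. Splitting according to the value of $v$ gives
$$
\mathcal J=\sum_{\tau,j}\iint\kappa_\tau^2\big\{2(x_j-\theta_j)'g_j(x,v^\tau)-|g_j(x,v^\tau)|^2\big\}\varphi_\tau(x-\theta)\,dx\,d\theta,
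$$
where
$$
\kappa_1=(H^2-\chi_1F^2)^{1/2},\qquad \kappa_\tau=F\chi_1\cdots\chi_{\tau-1}(1-\chi_\tau)\quad(\tau\ge2).
$$
These integrals converge absolutely, by $\kappa_\tau\le H$ and by (3.2) for constant rules.

Let $\sigma_j$ replace $\theta_j$ by $2x_j-\theta_j$, leaving all other variables fixed. This reflection preserves $x$, every $\chi_i$ and the measure $\varphi_\tau(x-\theta)\,dx\,d\theta$. It changes the sign of $\varepsilon_j=x_j-\theta_j$.

Write $\kappa=\kappa_\tau$ and $\bar\kappa=\kappa_\tau\circ\sigma_j$. The average of the $(\tau,j)$ integrand and its reflection is $\varphi_\tau$ times
$$
(\kappa^2-\bar\kappa^2)\,\varepsilon_j'g_j-\tfrac12(\kappa^2+\bar\kappa^2)|g_j|^2\le|\varepsilon_j|^2(\kappa-\bar\kappa)^2 .
$$
The inequality follows by maximizing over $g_j$.

The function $(s,t)\mapsto(s^2-t^2)^{1/2}$ has squared gradient at most $5/3$ on the convex cone $0\le t\le s/2$. Hence
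$$
(\kappa_1-\kappa_1\circ\sigma_j)^2\le2(H-H\circ\sigma_j)^2+2\chi_1(F-F\circ\sigma_j)^2 .
$$
For $\tau\ge2$ we have directly
$$
(\kappa_\tau-\kappa_\tau\circ\sigma_j)^2\le\chi_1\cdots\chi_{\tau-1}(F-F\circ\sigma_j)^2 .
$$

Now integrate in the variables $(\theta,\varepsilon)$, using
$$
\int\{f(t+2\varepsilon_j)-f(t)\}^2dt\le4|\varepsilon_j|^2\int|\nabla f|^2,\qquad \mathrm E|\varepsilon_j|^4\le8(v_j^\tau)^2 .
$$
The terms in $H$ contribute at most $C\mathcal E_a(H)$.

Each term in $F$ factorizes over the blocks. A block $i\ne j$ contributes at most $M_i$. If it carries the factor $\chi_i$, it contributes at most $2\pi$, because for fixed $\varepsilon_i$ this factor is the indicator of a union of two unit balls. Block $j$ contributes at most $C(v_j^\tau)^2N_j$. Block 1 always carries $\chi_1$, so for $j=1$ its contribution is also at most $C\|\nabla f_1\|_\infty^2$. There are thus three cases:

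- If $j=1$, the term is at most $CM\min(N_1,\|\nabla f_1\|_\infty^2)$.
- If $2\le j\le\tau$, every block $i<j$ carries $\chi_i$, and the term is at most $CN_j\prod_{i>j}M_i$.
- If $j>\tau$, then $v_j^\tau=a$. Since all $M_i\ge1$, the term is at most $Ca^2N_jM$.

Summing proves (C.1). ∎

In what follows, $\omega(t)=\min\{1,(2-|t|)^+\}$.

*Proof of the upper bounds in Theorem 4.2.* For $d\ge3$, use $\mathcal V(a)\le\operatorname{trace}(W)$.

**The case $d=2$.** Put $\ell_0=1/a$ and $\ell_j=(\log\ell_{j-1})/(2n)$. For small $a$, we have $\ell_0\ge\dots\ge\ell_n\ge1$ and $\ell_n\asymp\log_{[n]}(1/a)$. Take $f_j(t)=(1-\log^+|t|/\ell_j)^+$ and $H=2F$.

Then $N_j=2\pi/\ell_j$ and $M_j\le\pi e^{2\ell_j}$. For $1\le j<n$,
$$
N_j\prod_{i>j}M_i\le C\ell_j^{-1}e^{2(n-1)\ell_{j+1}}=Ce^{-2\ell_{j+1}}\le C/\ell_n .
$$
Also $N_n=2\pi/\ell_n$ and $a^2\prod_{i\ge1}M_i\le Ca^2\ell_0\le C/\ell_n$. Every term of (C.1) is therefore at most $C/\ell_n$.

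**The case $d=1$.** Here $n\ge3$. Put $\eta=\{a/\log(1/a)\}^{1/(2^m-1)}$ and
$$
L_j=\eta^{-2^{n-j}}\quad(2\le j\le n),\qquad L_1=L_n/a,\qquad f_j(t)=\omega(t/L_j).
$$
Then $M_j\asymp L_j$ and $N_j=2/L_j$. Consequently
$$
M\asymp\frac{\log(1/a)}a,\qquad N_j\prod_{i>j}M_i\asymp\eta\quad(j\ge2),\qquad\|\nabla f_1\|_\infty\le a .
$$
Since $2^m-1\ge3$, we have $a^2M\le C\eta$. It remains to choose $H$ with $\mathcal E_a(H)\le C\eta$.

Let $\ell=\log(L_{n-1}/L_n)=\log(1/\eta)$, so that $\ell\asymp\log(1/a)$. For $z\in\mathbb R^2$, define
$$
\phi(z)=\min\{1,\ell^{-1}\log^+(3L_{n-1}/|z|)\},\qquad H(\theta)=2\phi(a\theta_1,\theta_n)\prod_{j=2}^{n-1}f_j(\theta_j).
$$
Since $\phi=1$ on $|z|\le3L_n$, we have $H\ge2F$. Moreover, $\int|\nabla\phi|^2=2\pi/\ell$ and $\int\phi^2\le CL_{n-1}^2/\ell^2$. Substituting $z=(a\theta_1,\theta_n)$ yields
$$
\mathcal E_a(H)=4a\,\frac{M}{M_n}\Big\{\int|\nabla\phi|^2+\Big(\int\phi^2\Big)\sum_{j=2}^{n-1}\frac{N_j}{M_j}\Big\}\le\frac{Ca\eta M}{\ell}\le C\eta .\qquad∎
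$$

### D. Estimators that attain the bounds

We take $W=I$. Differential inequalities are understood to hold almost everywhere.

For $l\ge3$, the field $G_l(y)=(l-2)y/(1+|y|^2)$ on $\mathbb R^l$ satisfies $\operatorname{div}G_l>|G_l|^2$. Suppose that $\operatorname{rank}(R_j)=l\ge3$. Choose an $l\times k$ matrix $O$ with $OR_jR_j'O'=I_l$, and set
$$
b_j=v_jR_j'O'G_l(ORx),\qquad b_i=0\quad(i\ne j). \tag{D.1}
$$
The integrand in (4.2) is $v_j^2(2\operatorname{div}G_l-|G_l|^2)>0$. This estimator does not depend on $a$, so it proves the lower bound in Theorem 4.2 for $d\ge3$.

For $d\le2$ and $0<\alpha\le1/3$, define
$$
\big(\epsilon(\alpha),L(\alpha)\big)=\begin{cases}(2\alpha^2,\ 2/\alpha),&d=1,\\ (e^{-1/\alpha},\ e^{1/\alpha}),&d=2.\end{cases}
$$
In both cases $\epsilon(\alpha)\le\alpha$.

**Lemma D.1.** *There is a compactly supported Lipschitz field $\Phi_\alpha$ on $\mathbb R^d$ such that*
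$$
\operatorname{div}\Phi_\alpha(y)-|\Phi_\alpha(y)|^2\ge\alpha\,\omega(2y)-\epsilon(\alpha)\,\omega\big(y/L(\alpha)\big).
$$

*Proof.* It suffices to obtain the lower bound $\alpha1_{\{|y|\le1\}}-\epsilon(\alpha)1_{\{|y|\le L(\alpha)\}}$.

For $d=1$, let $\Phi_\alpha$ be odd and equal to $\alpha y$ on $[0,1]$. Let it decrease linearly to zero on $[1,1+1/\alpha]$ and vanish afterwards. On these two intervals, $\Phi_\alpha'-\Phi_\alpha^2$ is at least $\alpha-\alpha^2$ and $-2\alpha^2$, respectively.

For $d=2$, write $s=|y|$ and take $\Phi_\alpha(y)=f(s)y/s^2$. The left side is then $f'/s-f^2/s^2$. Put $s_0=e^{1/\alpha-1}$ and
$$
f(s)=\begin{cases}\alpha s^2,&s\le1,\\ (1/\alpha-\log s)^{-1},&1\le s\le s_0,\\ (2-s/s_0)^+,&s\ge s_0.\end{cases}
$$
The left side is at least $2\alpha-\alpha^2\ge\alpha$ on the first piece, and it is zero on the second. On $[s_0,2s_0]$ it is at least $-2/s_0^2\ge-e^{-1/\alpha}$. Finally, $2s_0\le e^{1/\alpha}$. ∎

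*Proof of the lower bounds in Theorem 4.2 for $d\le2$.* We construct $b$ for $q=d$ and $R=I$. For a general block diagonal $R$, the field $R'b(Rx,v)$ gives the same integrand in (4.2), evaluated at $Rx$.

**Step 1: passing a saving from one regime to the next.** Fix $\eta\le1/3$, to be chosen in Step 3. Put $\alpha_n=\eta$ and, for $j=n,\dots,2$, let $\alpha_{j-1}=\epsilon(\alpha_j)$ and $L_j=L(\alpha_j)$. Define
$$
\Psi_j(x)=\prod_{i\le j}\omega(2x_i)\prod_{i>j}\omega(x_i/L_i),\qquad 1\le j\le n.
$$
Set $B_1=0$ and, for $j\ge2$,
$$
B_j(x)=\Phi_{\alpha_j}(x_j)\prod_{i<j}\omega(2x_i)\prod_{i>j}\omega(x_i/L_i).
$$
The cutoffs in $B_j$ lie in $[0,1]$ and do not involve $x_j$. Lemma D.1 therefore gives
$$
\operatorname{div}_jB_j-|B_j|^2\ge\alpha_j\Psi_j-\alpha_{j-1}\Psi_{j-1},\qquad j\ge2. \tag{D.2}
$$

**Step 2: the initial saving.** We seek a bounded Lipschitz field $A=(A_1,\dots,A_n)$ with
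$$
\operatorname{div}A-|A_1|^2-a^{-2}\sum_{j\ge2}|A_j|^2\ge\alpha_1\Psi_1. \tag{D.3}
$$
If $d=1$, put $l=3$, $y=(x_1,x_{n-1}/a,x_n/a)$ and
$$
Q=\{|y_1|\le1,\ |y_2|\le2L_{n-1}/a,\ |y_3|\le2L_n/a\}.
$$
If $d=2$, put $l=4$, $y=(x_1,x_n/a)\in\mathbb R^2\times\mathbb R^2$ and
$$
Q=\{|y_1|\le1,\ |y_2|\le2L_n/a\}.
$$
In both cases $\Psi_1(x)\le1_Q(y)$.

Choose a smooth $\rho$ with $1_Q\le\rho\le1_{2Q}$. Let $U>0$ be its Newtonian potential on $\mathbb R^l$, so that $-\Delta U=\rho$. The field $G=-\nabla U/U$ is smooth, and both it and its derivative vanish at infinity. It satisfies
$$
\operatorname{div}G-|G|^2=\rho/U .
$$
Let $A_1$ be the first block of $G(y)$. For each other regime appearing in $y$, let $A_j$ be $a$ times the corresponding block of $G(y)$. Set the remaining $A_j$ to zero. The left side of (D.3) then equals $\rho(y)/U(y)$. Thus (D.3) holds provided that
$$
\alpha_1\sup U\le1. \tag{D.4}
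$$

**Step 3: the choice of $\eta$.** Anderson's inequality [1] states that the integral of a nonnegative symmetric function with convex upper level sets, taken over a symmetric convex set, does not increase when the function is translated. Hence $\sup U\le C\int_{2Q}|y|^{2-l}\,dy$.

For $d=1$, we have $L_n=2/\eta$, $L_{n-1}=\eta^{-2}$ and $\alpha_1=(2\eta)^{2^m}/2$. Bounding $|y|^{-1}$ by $(y_2^2+y_3^2)^{-1/2}$ gives
$$
\sup U\le C\,\frac{L_n}a\Big(1+\log\frac{L_{n-1}}{L_n}\Big)\le\frac{C\log(1/\eta)}{a\eta}.
$$
So (D.4) holds for small $a$ if $\eta=c\{a/\log(1/a)\}^{1/(2^m-1)}$ with $c$ sufficiently small.

For $d=2$, integrating first over $y_2$ gives
$$
\sup U\le C\log(L_n/a)=C\{1/\eta+\log(1/a)\}.
$$
Take $1/\eta=\log_{[m]}\big(\{\log(1/a)\}^2\big)$. Then $\alpha_1=\{\log(1/a)\}^{-2}$, so (D.4) holds for small $a$. Moreover, $1/\eta\asymp\log_{[m+1]}(1/a)$.

**Step 4: the estimator.** Let $t_j=\min_{i\le j}v_i^2$ and
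$$
b_j(x,v)=\{t_1A_j(x)+t_jB_j(x)\}/v_j .
$$
This field satisfies the hypotheses of Lemma 4.1. For $v\in[a,1]^n$,
$$
|b_1|^2=t_1|A_1|^2,\qquad |b_j|^2\le2t_1a^{-2}|A_j|^2+2t_j|B_j|^2\quad(j\ge2).
$$
By (D.2) and (D.3), the integrand in (4.2) is at least
$$
2t_1\alpha_1\Psi_1+2\sum_{j=2}^nt_j(\alpha_j\Psi_j-\alpha_{j-1}\Psi_{j-1})
=2\sum_{j<n}(t_j-t_{j+1})\alpha_j\Psi_j+2t_n\eta\Psi_n .
$$
The sequence $t_j$ is nonincreasing. Therefore, for every $\theta$ and every $P\in\mathcal P(a)$,
$$
\mathcal S_g(\theta,P)\ge2\eta\,\mathrm E[t_n\Psi_n(\tilde X)]>0 .
$$
Under $P_1$ we have $t_n=1$, and $\Psi_n$ does not depend on $a$. The saving is thus at least $c\eta$ on $|\theta|\le1$. ∎

*Proof of Corollary 4.1.* We take $W=I$ and begin with sufficiency. For part 1, use $b_j=a^2v_j^{-1}R_j'G_k(Rx)$. Since $\sum_jR_jR_j'=I_k$, the integrand in (4.2) is at least $a^2(2\operatorname{div}G_k-|G_k|^2)>0$. For part 2, use (D.1).

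For necessity, it suffices to show that a safe $g$ has $g(\cdot,v^0)=0$ almost everywhere for each permitted vector $v^0$. Indeed, under any rule, $X$ has a density and $v$ takes finitely many values. Write $D=D_{v^0}$.

Suppose first that $k\le2$, and use the constant rule $v=v^0$. Put $\Sigma=RDR'$, $Z=\Sigma^{-1/2}R\varepsilon$ and $K=DR'\Sigma^{-1/2}$. Then $Z\sim\mathcal N_k(0,I)$ and $\mathrm E[\varepsilon\mid Z]=KZ$. Since $D^2\preceq D$, we also have $\|K\|\le1$. Safety gives
$$
2\mathrm E[Z'K'g]\ge\mathrm E|g|^2\ge\mathrm E|K'g|^2\qquad\text{for all }\theta .
$$
In dimension at most two, the usual estimator of a normal mean is admissible under squared error loss [14]. By strict convexity of the loss, $K'g=0$ almost everywhere. The first inequality then gives $g=0$ almost everywhere.

Suppose next that $g$ is safe on $\mathcal P(0)$ and that every $R_j$ has rank at most two. Put $d=\min(q,2)$. Choose a block diagonal $R^*$ whose $j$th block has $d$ orthonormal rows, spanning a space that contains the rows of $R_j$. Then $g$ depends on $x$ only through $R^*x$. If $nd\le2$, the preceding case applies.

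Otherwise, define
$$
g^*(x,v)=D^{-1/2}g\big(D^{1/2}x,\,(v_j^0v_j)_{j\le n}\big).
$$
This function depends on $x$ only through $R^*x$, and it is safe on every $\mathcal P(a)$ for the weight $D$. The same is true of $g^*/2$, because
$$
\mathcal S_{g^*/2}=\tfrac12\mathcal S_{g^*}+\tfrac14\mathrm E[g^{*\prime}Dg^*].
$$
If $g(\cdot,v^0)$ were not almost everywhere zero, the last term would be bounded away from zero on $|R^*\theta|\le1$ under $P_1$. This contradicts Theorem 4.2, by which $\mathcal V(a)\to0$ for the restriction $R^*$ and the weight $D$. ∎
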